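\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A width parameter for the Glauber dynamics of the ferromagnetic Potts model with many colours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We relate the mixing time of the Glauber dynamics for the ferromagnetic $q$-state Potts model on an arbitrary graph to a parameter $w_\rho$ which generalises cutwidth. Write $q=\lambda^\rho$, where $\lambda$ is the activity. Assume that $q\ge L\lambda^{(1+\eta)d}$, where $d$ is the largest edge-to-vertex ratio of a subgraph and $L$ depends only on $\eta>0$ and the maximum degree. We prove that the mixing time is then $\lambda^{w_\rho}$, up to factors polynomial in the number of vertices, a factor $1+\eta$ in the exponent, and a factor $L$ in the value of $q$. For large $q$, the assumption covers all graphs of a given maximum degree almost down to the temperature at which the model becomes \#BIS-hard. In the same range we obtain, for every class of bounded-degree graphs, a combinatorial condition for rapid mixing which is necessary and sufficient up to the factor $L$. For connected vertex-transitive graphs it involves only the edge expansion of sets of logarithmic size. For planar graphs of bounded degree it gives rapid mixing when $q>L\lambda^3$.
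\end{abstract}

\section{Introduction}

The speed of the Glauber dynamics for the ferromagnetic Potts model is well understood on a few special graphs, such as complete graphs, grids and random regular graphs. This paper asks which property of an arbitrary graph decides it.

\medskip\noindent
{\bf Colours and degree.}\
The model has two parameters: the number of colours $q$, and the activity $\lambda>1$ by which each monochromatic edge is rewarded. Bordewich, Greenhill and Patel~\cite{BGP} proved that roughly $\lambda^{\Delta-1}$ colours ensure rapid mixing on every graph of maximum degree $\Delta$, and that random regular graphs need almost as many. They also showed that the degree does not determine the answer. The toroidal grid has $\Delta=4$, yet it needs only about $\lambda^2$ colours. Their explanation was expansion: a sufficient condition for rapid mixing, in terms of a system of blocks, applies to the grid, while a conductance bound applies to very good expanders. For most graphs there is a wide gap between these two criteria.

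\medskip\noindent
{\bf Energy barriers.}\
Suppose that $q$ is large enough for the equilibrium to be disordered. The dynamics may still be slow, because a large monochromatic region may take a long time to melt. The Arrhenius law predicts that this time is exponential in the energy barrier along the best order of melting. For a fixed graph, with the temperature tending to zero, such laws are classical. However, the error factors in the general theory are exponential in the number of vertices, so they cannot separate rapid from slow mixing.

We prove an Arrhenius law whose error factors are polynomial, at the price of a small change in $q$ and in the exponent. It applies to each graph individually, and the barrier is an explicit graph parameter.

\subsection{Definitions}

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, at least one edge, and maximum degree at most $\Delta$. For disjoint $T,U\subseteq V$, let $E(T)$ be the set of edges inside $T$ and let $E(T,U)$ be the set of edges between $T$ and $U$. Their sizes are $e(T)$ and $e(T,U)$, and their union is $E^+(T,U)$. The \emph{density} of $G$ is $d(G)=\max_{T\ne\emptyset}e(T)/|T|\le\Delta/2$. Logarithms are natural.

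Let $q\ge2$ be an integer and let $\lambda>1$. For $\sigma\in[q]^V$, write $m(\sigma;F)$ for the number of monochromatic edges in $F\subseteq E$. The Gibbs distribution is $\pi(\sigma)=\lambda^{m(\sigma;E)}/Z(G)$. A step of the \emph{Glauber dynamics} picks a uniformly random vertex and resamples its colour from $\pi$, given all other colours. The \emph{mixing time} $\tau$ is the first time at which the chain is within total variation distance $1/4$ of $\pi$ from every start. The \emph{relaxation time} $\tau_{\rm rel}$ is the inverse of the spectral gap. The dynamics \emph{mixes rapidly} on a class of graphs if, for the given $q$ and $\lambda$, $\tau$ is bounded by a polynomial in $n$. We use the abbreviations
\[
p=1-\lambda^{-1},\qquad b=\max\{1,p\Delta\}\le\Delta,\qquad M=q\lambda^\Delta .
\]

We now define the width. For $A\subseteq E^+(T,U)$, let $r_U(A)$ be the number of edges in a largest forest contained in $A$, after $U$ has been identified to a single vertex. For $A\subseteq E(T)$ this is the usual rank $r(A)$. For real $\rho\ge0$ put
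\begin{gather*}
\varphi_\rho(T\mid U)=\max_{A\subseteq E^+(T,U)}\bigl(|A|-\rho\, r_U(A)\bigr),\qquad
\varphi_\rho(T)=\varphi_\rho(T\mid\emptyset),\\
g_\rho(T,U)=\varphi_\rho(T\mid U)-\varphi_\rho(T).
\end{gather*}
If $q=\lambda^\rho$, then $\lambda^{g_\rho(T,U)}$ estimates the factor by which the partition function of $T$ grows when $T$ is attached to a monochromatic set $U$. Given an ordering $v_1,\dots,v_n$ of $V$, let $V_i=\{v_1,\dots,v_i\}$ and $U_i=V\setminus V_i$. The \emph{$\rho$-width} of $G$ is
\[
w_\rho(G)=\min_{\text{orderings}}\ \max_{0\le i\le n}\ g_\rho(V_i,U_i).
\]
Thus $w_0$ is the cutwidth. If $e(K)\le\rho(|K|-1)$ for all nonempty $K\subseteq V$, the definition simplifies to
$g_\rho(T,U)=\max_{R\subseteq T}\bigl(e(R)+e(R,U)-\rho|R|\bigr)$.

A simpler parameter will tell us when the width is large. For a family $\cP$ of disjoint nonempty subsets of $S\subseteq V$, let $\cut_S(\cP)$ be the number of edges of $G[S]$ which leave at least one member of $\cP$. For an integer $k\ge1$, define
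\[
\mu_k(G)=\max_{\emptyset\ne S\subseteq V}\ \min_{\cP}\ \frac{\cut_S(\cP)}{|\cP|},
\]
where $\cP$ ranges over the nonempty such families which cover at most $k$ vertices. Then $\mu_1$ is the degeneracy, and $\mu_k$ is nonincreasing in $k$. For a class $\cG$ containing arbitrarily large graphs, let
\[
\mu(\cG)=\lim_{C\to\infty}\ \limsup_{G\in\cG,\ n\to\infty}\ \mu_{\lceil C\log n\rceil}(G).
\]

\subsection{Results}

Our main theorem bounds the mixing time from both sides by the width.

\begin{theorem}\label{th:main1}
Let $0<\eta\le1$ and $L\ge(7b)^{14/\eta^2}$, and suppose that $q\ge L\lambda^{(1+\eta)d(G)}$. Define $\rho_+$ and $\rho_-$ by $\lambda^{\rho_+}=Lq$ and $\lambda^{\rho_-}=q/L$. Then
\[
\tfrac1{24}\,\lambda^{-\Delta\lceil\log n\rceil}\cdot\lambda^{w_{\rho_+}(G)}
\ \le\ \tau\ \le\
M^{6/\eta}\,n^2\cdot\lambda^{(1+\eta)\,w_{\rho_-}(G)} .
\]
\end{theorem}

The two bounds are proved under weaker assumptions in Theorems~\ref{th:upper} and~\ref{th:lower}. For bounded degree, $L$ can be taken to be a constant. The degree need not be bounded, however. If $\lambda^\Delta\le q^{2-3\eta}$ then $b\le2\log q$, so $L$ can be taken polylogarithmic in $q$. The theorem then applies for all $q\ge q_0(\eta)$, with error factors which do not depend on $\Delta$.

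The theorem shows that the number of colours needed for rapid mixing is of order $\lambda^{\mu}$, provided that $\mu$ exceeds the density and $\lambda$ is large.

\begin{theorem}\label{th:main2}
Let $\cG$ be a class containing arbitrarily large graphs, all of maximum degree at most $\Delta$ and density at most $d$. Let $\mu=\mu(\cG)$, $0<\eta\le1$ and $L=(7\Delta)^{14/\eta}$. For all $q\ge2$ and $\lambda>1$:
\begin{enumerate}
\item[{\rm(i)}] if $q>L\max\{\lambda^\mu,\lambda^{(1+\eta)d}\}$, then the Glauber dynamics mixes rapidly on $\cG$;
\item[{\rm(ii)}] if $\lambda^\mu>L\max\{q,\lambda^{(1+\eta)d}\}$, then it does not.
\end{enumerate}
For fixed $C$ and $\Delta$, the number $\mu_{\lceil C\log n\rceil}(G)$ can be computed in polynomial time.
\end{theorem}

We give two applications. Let $h_k(G)$ be the minimum of $e(T,V\setminus T)/|T|$ over sets with $1\le|T|\le k$. Define $h(\cG)$ from $h_k$ in the same way as $\mu(\cG)$ is defined from $\mu_k$.

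\begin{theorem}\label{th:main3}
Let $\Delta\ge3$, $L=(7\Delta)^7$, $q\ge2$ and $\lambda>1$.
\begin{enumerate}
\item[{\rm(i)}] Let $\cG$ be a class of connected vertex-transitive graphs of degree $\Delta$, containing arbitrarily large graphs, and let $h=h(\cG)$. The dynamics mixes rapidly on $\cG$ if $q>L\lambda^{(\Delta+h)/2}$. It does not if $\lambda^{(\Delta+h)/2}>L\max\{q,\lambda^{\Delta/2}\}$.
\item[{\rm(ii)}] Fix $\gamma\ge1$ and suppose that $q>L\lambda^\gamma$. Then $\tau_{\rm rel}=O(n)$ and $\tau=O(n^2)$ for the graphs of maximum degree at most $\Delta$ which exclude a fixed minor and have $e(K)\le\gamma(|K|-1)$ for all nonempty $K$. For planar graphs one may take $\gamma=3$.
\end{enumerate}
\end{theorem}

Since $0\le h\le\Delta-2$, part (i) interpolates between the exponent $\Delta/2$ of the grid and the general exponent $\Delta-1$ of~\cite{BGP}. In part (ii) the exponent does not depend on $\Delta$.

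Section~\ref{se:upper} proves the upper bound by revealing the colours along an optimal ordering. Only the sets $U_i$ are ever conditioned on, so we need no decay of correlations under arbitrary conditioning. Section~\ref{se:comb} shows that a graph of large width contains a subgraph which is hard to melt in any order. Section~\ref{se:slow} turns this subgraph into a bottleneck, and ends with the proofs of the three theorems above.

\subsection{Comparison with related results and phase transitions}

The closest earlier work is~\cite{BGP}. The parameter $\mu^+$ used there is a worst case over all boundary conditions for a fixed system of blocks, and it gives a sufficient condition for rapid mixing. In $\mu_k$ the block may depend on the set $S$ which has not yet melted, and this makes a converse possible. Optimal mixing times in the range of~\cite{BGP} were obtained in~\cite{BCCPSV}. Berger, Kenyon, Mossel and Peres~\cite{BKMP} gave an upper bound which is exponential in the cutwidth. The width $w_\rho$ can be far smaller: on the square grid it is bounded for every $\rho>2$. For Arrhenius laws in the zero-temperature limit, see~\cite{HS,BdH}.

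Exact thresholds are known for particular graphs. The complete graph was treated in~\cite{CDLLPS}. On random $\Delta$-regular graphs the threshold is the uniqueness threshold of the tree: slow mixing beyond it is due to Coja-Oghlan et al.~\cite{CGGRSV}, and rapid mixing up to it to Blanca, Gheissari, Park and Zhang~\cite{BGPZ}. The latter paper also proves rapid mixing on lattice boxes and tori at all temperatures above the critical one; for slow mixing on tori see~\cite{BCT}. On their own graphs these results are sharper than ours, which locate the threshold only up to the factor $L$. In particular, we do not settle the conjecture, recorded in~\cite{BGPZ}, that tree uniqueness implies rapid mixing on all graphs.

The assumption in Theorem~\ref{th:main1} means, informally, that no large subgraph is ordered in equilibrium. Galanis, \v{S}tefankovi\v{c}, Vigoda and Yang~\cite{GSVY} showed that for $q,\Delta\ge3$, approximating $Z(G)$ on graphs of maximum degree $\Delta$ is \#BIS-hard when $\lambda>(q-2)/((q-1)^{1-2/\Delta}-1)$. As $q\to\infty$ this reads $\lambda^\Delta>q^{2+o(1)}$. Theorem~\ref{th:main1} covers every graph when $\lambda^\Delta\le q^{2-3\eta}$ and $q$ is large.

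Our proofs use several known ideas: the Edwards--Sokal coupling~\cite{ES}, the martingale decomposition of Lu and Yau~\cite{LY}, the exchange of a cluster between two independent samples~\cite{vdB}, and principal partitions of submodular functions~\cite{Fuj}. The obstruction in Section~\ref{se:comb} is an analogue of the blockages for pathwidth in~\cite{BRST}.

\section{Mixing time upper bounds}\label{se:upper}

Small dense subgraphs, such as cliques, may be monochromatic in equilibrium. We first group them into cells, and then bound the spectral gap.

\subsection{Cells and forests}

For an integer $s\ge1$, call $G$ \emph{$(\rho,s)$-sparse} if $e(K)<\rho(|K|-1)$ whenever $|K|>s$. From $e(K)\le d(G)|K|$ we obtain
\begin{equation}\label{eq:sparse}
\rho\ge(1+\eta)d(G)\quad\Longrightarrow\quad G\text{ is $(\rho,s)$-sparse with }s=\lfloor1+1/\eta\rfloor\le2/\eta .
\end{equation}

Write $\psi_\rho(A)=|A|-\rho\,r_U(A)$, where $U$ will be clear from the context. Rank is submodular, so
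\begin{equation}\label{eq:super}
\psi_\rho(A)+\psi_\rho(A')\le\psi_\rho(A\cup A')+\psi_\rho(A\cap A').
\end{equation}
Hence $\psi_\rho$ has a unique largest maximiser $A_\rho(T)$ among the subsets of $E(T)$. The vertex sets of the components of $(T,A_\rho(T))$ are the \emph{$\rho$-cells} of $T$. Each cell $K$ has $e(K)\ge\rho(|K|-1)$, since otherwise deleting its edges would increase $\psi_\rho$. So in a $(\rho,s)$-sparse graph every $\rho$-cell has at most $s$ vertices.

\begin{lemma}\label{le:cells}
Let $T\subseteq T'$ and $U\subseteq U'$, where $T'\cap U'=\emptyset$, and let $\rho_0\ge\rho\ge0$.
\begin{enumerate}
\item[{\rm(i)}] $g_\rho(T,U)\le g_\rho(T',U')$.
\item[{\rm(ii)}] $A_{\rho_0}(T)\subseteq A_\rho(T')$.
\item[{\rm(iii)}] With $A^*=A_\rho(T)$, every $A\subseteq E^+(T,U)$ satisfies
\[
\psi_{\rho_0}(A)\le\varphi_{\rho_0}(T)+g_\rho(T,U)-(\rho_0-\rho)\bigl(r_U(A\cup A^*)-r(A^*)\bigr).
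\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A'=A_\rho(T')$. For (i), let $A$ attain $\varphi_\rho(T\mid U)$. Then $r_{U'}(A)=r_U(A)$ and $A\cap A'\subseteq E(T)$. So (\ref{eq:super}) gives $\varphi_\rho(T\mid U)+\varphi_\rho(T')\le\varphi_\rho(T'\mid U')+\varphi_\rho(T)$.

For (ii), let $A=A_{\rho_0}(T)$. Then
\[
\psi_\rho(A\cup A')-\psi_\rho(A')\ge\psi_\rho(A)-\psi_\rho(A\cap A')\ge\psi_{\rho_0}(A)-\psi_{\rho_0}(A\cap A')\ge0,
\]
and so $A\cup A'=A'$.

For (iii), (\ref{eq:super}) gives $\psi_{\rho_0}(A)\le\psi_{\rho_0}(A\cap A^*)+\psi_{\rho_0}(A\cup A^*)-\psi_{\rho_0}(A^*)$. Now use $\psi_{\rho_0}(A\cap A^*)\le\varphi_{\rho_0}(T)$ and $\psi_\rho(A\cup A^*)-\psi_\rho(A^*)\le g_\rho(T,U)$.
\end{proof}

For a forest $R\subseteq E(T)$, define
\[
Z_R(T,U)=\sum_{R\subseteq A\subseteq E^+(T,U)}(\lambda-1)^{|A|}\,q^{|T|-r_U(A)} .
\]
Whatever the colours on $U$, at most $q^{|T|-r_U(A)}$ colourings of $T$ make every edge of $A$ monochromatic. By expanding $\lambda=1+(\lambda-1)$, we see that the sum of $\lambda^{m(\sigma;E^+(T,U))}$ over the colourings of $T$ is at most $Z_\emptyset(T,U)$.

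\begin{lemma}\label{le:forest}
$\displaystyle Z_R(T,U)\le p^{|R|}(2b)^{|T|}\max_{R\subseteq A\subseteq E^+(T,U)}\lambda^{|A|}q^{|T|-r_U(A)}$.
\end{lemma}

\begin{proof}
Identify $U$ to a vertex. For each $A$, extend $R$ to a maximal forest $F\subseteq A$. Then $F\subseteq A\subseteq\bar F$, where $\bar F$ consists of the edges of $E^+(T,U)$ whose ends are joined in $F$. All these sets have rank $|F|$, and
\[
\sum_{F\subseteq A\subseteq\bar F}(\lambda-1)^{|A|}=p^{|F|}\lambda^{|\bar F|}.
\]
Root each tree of $F\setminus R$, using the vertex $U$ as a root if it is present. This forest is determined by choosing at most one parent edge for each vertex of $T$. Therefore $\sum_Fp^{|F\setminus R|}\le(1+p\Delta)^{|T|}\le(2b)^{|T|}$.
\end{proof}

We also use the standard \emph{tree bound}: in a multigraph of maximum degree at most $a$, at most $(ea)^k$ subtrees with $k$ edges contain a given vertex. Indeed, they lift to distinct rooted subtrees of the infinite $a$-ary tree, and there are $\frac1{k+1}\binom{a(k+1)}k\le(ea)^k$ of those.

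\subsection{Glauber dynamics}

\begin{theorem}\label{th:upper}
Let $G$ be $(\rho,s)$-sparse, let $0<\eta\le1$ and put $L=(7b)^{7s/\eta}$. If $q\ge L\lambda^\rho$, then
\[
\tau_{\rm rel}\le M^{s+3}\,n\,\lambda^{(1+\eta)w_\rho(G)}
\qquad\text{and}\qquad
\tau\le M^{s+4}\,n^2\,\lambda^{(1+\eta)w_\rho(G)} .
\]
\end{theorem}

We keep these assumptions for the rest of the section. Fix an ordering attaining $w=w_\rho(G)$, and define $\rho_0$ by $q=\lambda^{\rho_0}$. The word \emph{cell} on its own means a $\rho$-cell of $V$. Let $G^*$ be the multigraph obtained by contracting every cell and deleting loops. Its maximum degree is at most $s\Delta$.

Suppose that $T\subseteq V_t$ and that $R\subseteq E(T)$ forms a forest in $G^*$. By Lemma~\ref{le:cells}(ii), every edge of $A^*=A_\rho(T)$ lies inside a cell. So $r_{U_t}(A\cup A^*)-r(A^*)\ge|R|$ whenever $R\subseteq A\subseteq E^+(T,U_t)$. Also $g_\rho(T,U_t)\le w$, by Lemma~\ref{le:cells}(i). Lemmas~\ref{le:cells}(iii) and~\ref{le:forest} now give
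\begin{equation}\label{eq:key}
Z_R(T,U_t)\le q^{|T|}\lambda^{\varphi_{\rho_0}(T)}\cdot\lambda^w\,(2b)^{|T|}\,(p/L)^{|R|}.
\end{equation}

Fix $i\in\{1,\dots,n\}$ and a colouring $\xi$ of $U_i$. Let $\pi^\xi$ be $\pi$ conditioned on $\xi$. Sample $X$ from $\pi^\xi$, and form $A$ by keeping each monochromatic edge of $E^+(V_i,U_i)$ independently with probability $p$. A possible pair $(X,A)$ then has probability proportional to $(\lambda-1)^{|A|}$. Let $(Y,B)$ be an independent copy of $(X,A)$.

Join two vertices of $V_i$ if they lie in the same cell or are the ends of an edge of $A\cup B$. Let $D\subseteq V_i$ be the resulting component of $v_i$. For a possible value $S$ of $D$, let $\|S\|+1$ be the number of cells meeting $S$. A \emph{linking tree} of $S$ is a subset of $E(S)$ which forms a tree in $G^*$ on exactly those cells. Let $\theta(S)$ be $(2p)^{\|S\|}$ times the number of linking trees.

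We erase the colours on $D$ in the chosen order. Let $\zeta\in[q]^V$ be uniform and independent of everything else. For $0\le t\le i$, obtain $X_t$ from $X$ by giving each $\rho_0$-cell of $D\cap V_t$ the colour that $\zeta$ assigns to its first vertex. Thus $X_0=X$.

For any $T$, the edges of $A_{\rho_0}(T)$ lie inside cells, and $\psi_{\rho_0}$ is additive over vertex-disjoint edge sets. Hence $A_{\rho_0}(T)$ is the union of the sets $A_{\rho_0}(T\cap K)$ over all cells $K$. It follows that $X_{t-1}$ and $X_t$ agree outside the cell containing $v_t$. They agree everywhere if $v_t\notin D$.

\begin{lemma}\label{le:two}
For all $S$, all $\sigma$ and all $0\le t\le i$:
\begin{enumerate}
\item[{\rm(i)}] $\Prob(D=S)\le\lambda^{2w}(2b)^{2|S|}\,\theta(S)\,L^{-\|S\|}$;
\item[{\rm(ii)}] $\Prob(D=S,\ X_t=\sigma)\le\lambda^w(2b)^{|S|}\,\theta(S)\,\pi^\xi(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
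If $D=S$, then $A$ and $B$ both avoid $E(S,V_i\setminus S)$, and $A\cup B$ contains a linking tree of $S$.

(i) Condition on $A$ avoiding $E(S,V_i\setminus S)$. The restriction of $(X,A)$ to $S$ and $E^+(S,U_i)$ then has weight $(\lambda-1)^{|A\cap E^+(S,U_i)|}$. The total of these weights is at least $Z(G[S])$. Counting only colourings which are constant on the $\rho_0$-cells of $S$ gives $Z(G[S])\ge q^{|S|}\lambda^{\varphi_{\rho_0}(S)}$. So by (\ref{eq:key}), $A$ contains a given subset $R$ of a linking tree with conditional probability at most $\lambda^w(2b)^{|S|}(p/L)^{|R|}$. The same holds for $B$. Now sum over the linking trees and over the $2^{\|S\|}$ ways of dividing each between $A$ and $B$.

(ii) Let $T=S\cap V_t$ and $A_0=A_{\rho_0}(T)$. We may assume that $\sigma$ extends $\xi$ and is constant on the $\rho_0$-cells of $T$. The event requires $X$ to be some colouring $\alpha$ which agrees with $\sigma$ outside $T$.

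Given $X=\alpha$ and $Y$, the edges behave independently. The set $A\cup B$ contains a linking tree with probability at most $\theta(S)$. Each monochromatic edge of $E(T,V_t\setminus T)\subseteq E(S,V_i\setminus S)$ is absent from $A$ with probability $\lambda^{-1}$. The other edges meeting $T$ form $E^+(T,U_t)$, and $A_0$ is monochromatic in $\sigma$. Hence
\begin{align*}
\Prob(D=S,\ X=\alpha)&\le\theta(S)\,\pi^\xi(\alpha)\,\lambda^{-m(\alpha;E(T,V_t\setminus T))}\\
&\le\theta(S)\,\pi^\xi(\sigma)\,\lambda^{-|A_0|}\,\lambda^{m(\alpha;E^+(T,U_t))}.
\end{align*}
Independently, $\zeta$ produces the colours of $\sigma$ on $T$ with probability $q^{r(A_0)-|T|}$. Summing over $\alpha$ gives
\[
\Prob(D=S,\ X_t=\sigma)\le\theta(S)\,\pi^\xi(\sigma)\,q^{-|T|}\lambda^{-\varphi_{\rho_0}(T)}\,Z_\emptyset(T,U_t),
\]
and (\ref{eq:key}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
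Let $f:[q]^V\to\mathbb R$, and let $f_i$ be its conditional expectation under $\pi$ given the colours on $U_i$. Then $\Var_\pi f=\sum_{i=1}^n\E_\pi(f_{i-1}-f_i)^2$. Fix $i$ and $\xi$ as above, and let $\delta^2=\E_{\pi^\xi}(f_{i-1}-f_i)^2$ with $\delta\ge0$. We first show that
\begin{equation}\label{eq:swap}
\delta\le2\sqrt M\ \E|f(X_0)-f(X_i)| .
\end{equation}
Assume that $\delta>0$. Under $\pi^\xi$, the function $\chi=(f_{i-1}-f_i)/\delta$ depends only on the colour of $v_i$, and has mean $0$ and variance $1$. Every colour has probability at least $1/M$, so $|\chi|\le\sqrt M$.

Exchange between $(X,A)$ and $(Y,B)$ the colours on $D$ and the edges meeting $D$. Neither $A$ nor $B$ joins $D$ to $V_i\setminus D$, and $X=Y$ on $U_i$. So the exchange is a probability-preserving involution which leaves $D$ unchanged. If $X'$ is the image of $X$, then
\[
\delta=\E\bigl[f(X)(\chi(X)-\chi(Y))\bigr]
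=\tfrac12\E\bigl[(f(X)-f(X'))(\chi(X)-\chi(Y))\bigr],
\]
which is at most $\sqrt M\,\E|f(X)-f(X')|$. The exchange also leaves $X_i$ unchanged, so $(X',X_i)$ has the same law as $(X,X_i)$. The triangle inequality gives (\ref{eq:swap}).

For a cell $K$, let $\osc_K(\sigma)$ be the maximum of $(f(\sigma)-f(\sigma'))^2$ over all $\sigma'$ agreeing with $\sigma$ outside $K$. Let $K(u)$ be the cell containing $u$. Put $\kappa=(2b)^s$ and $z=4esb\kappa$, and note that $(2b)^{|S|}\le\kappa^{\|S\|+1}$. We telescope $f(X_0)-f(X_i)$ over the $t$ with $v_t\in D$, and then apply the Cauchy--Schwarz inequality and Lemma~\ref{le:two}(ii). This gives
\begin{equation}\label{eq:cs}
\delta^2\le4M\cdot\E\bigl[|D|\,z^{\|D\|}\bigr]\cdot
\lambda^w\sum_Sz^{-\|S\|}\kappa^{\|S\|+1}\theta(S)\sum_{u\in S}\E_{\pi^\xi}\osc_{K(u)} .
\end{equation}

To bound the first expectation, let $y=(2z)^{2/\eta}$. Since $2z\le(7b)^{2s}$, we have $z\kappa y\le L$. By the tree bound in $G^*$, the sum of $\theta(S)$ over all $S$ with $\|S\|=k$ is at most $(2esb)^k$. So Lemma~\ref{le:two}(i) yields
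\[
\E\,y^{\|D\|}\le\lambda^{2w}\kappa^2\sum_{k\ge0}\bigl(2esb\kappa^2y/L\bigr)^k\le2\kappa^2\lambda^{2w}.
\]
As $|D|\le s2^{\|D\|}$, Jensen's inequality gives
\[
\E\bigl[|D|\,z^{\|D\|}\bigr]\le s\bigl(\E\,y^{\|D\|}\bigr)^{\eta/2}\le2s\kappa\lambda^{\eta w}.
\]

Now average (\ref{eq:cs}) over $\xi$ and sum over $i$. A subtree of $G^*$ with $k$ edges occurs as a linking tree for at most $s(k+1)$ values of $i$, since one of its cells must contain $v_i$. Together with $i$ it determines $S$. So the total coefficient of $\E_\pi\osc_K$ in the double sums is at most
\[
s^2\kappa\sum_{k\ge0}(k+1)(2esb\kappa/z)^k=4s^2\kappa .
\]
Therefore
\begin{equation}\label{eq:var}
\Var_\pi f\le32s^3\kappa^2M\lambda^{(1+\eta)w}\sum_K\E_\pi\osc_K .
\end{equation}

Let $\mathcal E(f)$ be the Dirichlet form of the Glauber dynamics. Given the colours outside $K$, each colouring of $K$ has probability at least $M^{-s}$. Any two such colourings are joined by a path of at most $s$ transitions at vertices of $K$, each of probability at least $1/(nM)$. The Cauchy--Schwarz inequality along this path gives $\sum_K\E_\pi\osc_K\le sM^{s+1}n\,\mathcal E(f)$. Since $32s^4\kappa^2\le L\le M$, the bound on $\tau_{\rm rel}$ follows from (\ref{eq:var}).

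The transition matrix is an average of projections, so it has no negative eigenvalues. Hence $\tau\le\lceil\tau_{\rm rel}\log(4/\min\pi)\rceil$, by~\cite[Theorem 12.4]{LP}. As $\min\pi\ge M^{-n}$, this is at most $nM\tau_{\rm rel}$.
\end{proof}

\section{A min--max problem}\label{se:comb}

An ordering certifies that the width is small. In this section we find a certificate that it is large, and use it to compare $w_\rho$ with $\mu_k$.

Fix $\rho\ge0$. For $T\subseteq S\subseteq V$, let $e_S(T)=e(S)-e(S\setminus T)$ be the number of edges of $G[S]$ meeting $T$. The \emph{cost} of $T$ in $S$ is
\begin{equation}\label{eq:cost}
c_S(T)=e_S(T)-\rho|T|-\varphi_\rho(T)=\min_{\cP}\bigl(\cut_S(\cP)-\rho|\cP|\bigr).
\end{equation}
Here $\cP$ ranges over the partitions of $T$, and the minimum is attained by the $\rho$-cells of $T$. In the definition of $\varphi_\rho(T\mid U)$, consider the set $R$ of vertices which $A$ joins to $U$. This shows that
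\[
\varphi_\rho(T\mid U)=\max_{R\subseteq T}\bigl(e(R)+e(R,U)-\rho|R|+\varphi_\rho(T\setminus R)\bigr).
\]
Taking $U=S\setminus T$ and $T'=T\setminus R$, we obtain
\begin{equation}\label{eq:barrier}
g_\rho(T,S\setminus T)=c_S(T)-\min_{T'\subseteq T}c_S(T')\ \ge\ c_S(T).
\end{equation}
By (\ref{eq:super}), $\varphi_\rho$ is supermodular on vertex sets. Hence $c_S$ is submodular.

\begin{theorem}\label{th:trap}
Suppose that $w=w_\rho(G)>0$. There are a nonempty set $S\subseteq V$, a submodular function $c\le c_S$ on the subsets of $S$ with $c(\emptyset)=0$, and a nonempty family $\cF$ of subsets of $S$, closed under taking subsets, such that:
\begin{enumerate}
\item[{\rm(i)}] $c(T)>0$ for every nonempty $T\in\cF$;
\item[{\rm(ii)}] if $T\subseteq T'\subseteq S$ with $T\in\cF$ and $T'\notin\cF$, then $c(T)\ge w-\Delta|T'\setminus T|$.
\end{enumerate}
In particular, $\cF$ contains every subset of $S$ with fewer than $w/\Delta$ vertices.
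\end{theorem}

\begin{proof}
Call $N\subseteq V$ \emph{good} if it minimises $c_V$ among its own subsets and has an ordering whose initial segments $I$ all satisfy $g_\rho(I,V\setminus I)<w$. The empty set is good and $V$ is not. Take a maximal good set $N$, and put
\[
S=V\setminus N,\qquad c(T)=c_V(N\cup T)-c_V(N).
\]
Then $c$ is submodular, and $c\le c_S$ because $\varphi_\rho(N\cup T)\ge\varphi_\rho(N)+\varphi_\rho(T)$. Adding one vertex to $T$ raises $c(T)$ by at most $\Delta$.

Call $R\subseteq S$ \emph{reachable} if it has an ordering whose initial segments $I$ all satisfy $c(I)<w$. Let $\cF$ consist of all subsets of reachable sets. We use the following observation.
\begin{quote}
$(*)$ If $R$ is reachable, $T\subseteq R$, and $T^*$ minimises $c$ subject to $T\subseteq T^*\subseteq R$, then $T^*$ is reachable.
\end{quote}
Indeed, for each initial segment $I$ of $R$ we have
\[
c(I\cap T^*)\le c(I)+c(T^*)-c(I\cup T^*)\le c(I)<w .
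\]

We claim that every nonempty reachable set has $c>0$. Otherwise, let $R$ be a smallest counterexample, and let $I$ be an initial segment of its ordering. By $(*)$ and the choice of $R$, the minimum of $c$ over the subsets of $I$ is $0$ if $I\ne R$, and is $c(R)$ if $I=R$. For $N'\subseteq N\cup I$, submodularity and the goodness of $N$ give
\[
c_V(N')\ge c_V(N'\cup N)+c_V(N'\cap N)-c_V(N)\ge c_V(N'\cup N).
\]
So by (\ref{eq:barrier}), $g_\rho(N\cup I,S\setminus I)$ equals $c(I)<w$ if $I\ne R$, and equals $0$ if $I=R$. Thus $N\cup R$ is good, contradicting the maximality of $N$.

Now let $T\in\cF$ and choose $T^*$ as in $(*)$. If $T\ne\emptyset$ then $c(T)\ge c(T^*)>0$, which is (i). Suppose that $v\in S$ and $T\cup\{v\}\notin\cF$. Then $v\notin T^*$ and $T^*\cup\{v\}$ is not reachable, so $c(T^*\cup\{v\})\ge w$. Hence
\[
c(T\cup\{v\})\ge c(T^*\cup\{v\})+c(T)-c(T^*)\ge w .
\]
For (ii), add the vertices of $T'\setminus T$ one at a time and apply this inequality to the first set outside $\cF$. The last statement is (ii) with $T=\emptyset$.
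\end{proof}

\begin{lemma}\label{le:mu}
Let $k\ge1$ and $\rho\ge0$.
\begin{enumerate}
\item[{\rm(i)}] If $\rho\ge\mu_k(G)$, then $w_\rho(G)\le\Delta k$.
\item[{\rm(ii)}] If $\rho<\mu_k(G)$ and $G$ is $(\rho,s)$-sparse, then $w_\rho(G)\ge(\mu_k(G)-\rho)k/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $w_\rho(G)>\Delta k$, then Theorem~\ref{th:trap} gives a nonempty set $S$ such that $c_S(T)>0$ for all $T\subseteq S$ with $1\le|T|\le k$. By (\ref{eq:cost}), $\mu_k(G)>\rho$.

(ii) Let $S$ attain $\mu_k(G)$. Then $|S|>k$, since $\cut_S(\{S\})=0$. Given any ordering, choose $i$ so that $T=S\cap V_i$ has $k$ vertices. This set has at least $k/s$ $\rho$-cells. By Lemma~\ref{le:cells}(i), (\ref{eq:barrier}) and (\ref{eq:cost}),
\[
g_\rho(V_i,U_i)\ge g_\rho(T,S\setminus T)\ge c_S(T)\ge(\mu_k(G)-\rho)k/s.\qedhere
\]
\end{proof}

Like the degeneracy, $\mu_k$ can be found greedily.

\begin{proposition}\label{pr:examples}
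\begin{enumerate}
\item[{\rm(i)}] $\mu_k(G)$ can be computed in time $n^{O(1)}2^{O(\Delta k)}$.
\item[{\rm(ii)}] If $G$ is connected and vertex-transitive of degree $\Delta$, and $k<n$, then $\mu_k(G)=(\Delta+h_k(G))/2$.
\item[{\rm(iii)}] For every graph $H$, every $\Delta$ and every $\varepsilon>0$, there is a $k$ such that $\mu_k(G)\le d(G)+\varepsilon$ whenever $G$ has maximum degree at most $\Delta$ and no $H$ minor.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\nu(S)$ be the inner minimum in the definition of $\mu_k$, and let $T$ be the union of a family attaining it. We claim that
\begin{equation}\label{eq:greedy}
\nu(S')\le\nu(S)\quad\text{for every $S'\subseteq S$ which meets $T$.}
\end{equation}
Take $\rho=\nu(S)$. Then $c_S(T)=0$, and $c_S\ge0$ on the subsets of $T$. So $g_\rho(T,S\setminus T)=0$, by (\ref{eq:barrier}). Lemma~\ref{le:cells}(i) gives $c_{S'}(T\cap S')\le g_\rho(T\cap S',S'\setminus T)\le0$, proving the claim.

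(i) Start with $S=V$, and repeatedly record $\nu(S)$ and delete such a set $T$. Apply (\ref{eq:greedy}) at the first deletion which meets a given $S'$. This shows that the largest recorded value is $\mu_k(G)$. The minimum $\nu(S)$ is attained by a family whose members and union all induce connected graphs. There are $n2^{O(\Delta k)}$ such families, and they can be listed directly.

(ii) The images of an optimal $T\subseteq V$ under automorphisms cover $V$, so (\ref{eq:greedy}) gives $\mu_k(G)=\nu(V)$. By a theorem of Mader~\cite{Mad}, $G$ is $\Delta$-edge-connected. For a family $\cP$ with union $T$ of size at most $k$, we therefore have
\[
2\,\cut_V(\cP)=\sum_{P\in\cP}e(P,V\setminus P)+e(T,V\setminus T)\ge(\Delta+h_k(G))\,|\cP| .
\]
Equality holds when $T$ attains $h_k(G)$ and $\cP$ consists of singletons.

(iii) There is a $k$ such that every $H$-minor-free graph of maximum degree at most $\Delta$ can be split into components of size at most $k$ by deleting at most $\varepsilon$ edges per vertex on average. This is a standard consequence of the separator theorem of~\cite{AST}; see~\cite{BSS}. Split $G[S]$ in this way into $T_1,T_2,\dots$. Then $\sum_je_S(T_j)\le(d(G)+\varepsilon)|S|$, so some $T_j$ has $e_S(T_j)\le(d(G)+\varepsilon)|T_j|$. Partition this $T_j$ into singletons.
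\end{proof}

\section{Slow mixing}\label{se:slow}

The lower bound holds for all sufficiently small $q$, including values for which the equilibrium is ordered.

\begin{theorem}\label{th:lower}
Let $G$ be $(\rho',s)$-sparse. If $2\le q\le\lambda^{\rho'}$ and $\lambda^\rho\ge(7b)^{7s}\lambda^{\rho'}$, then
\[
\tau\ge\tfrac1{24}\,\lambda^{w_\rho(G)-\Delta\lceil\log n\rceil}.
\]
\end{theorem}

We use conductance. For a set $\mathcal A$ of configurations, let $Q(\mathcal A)$ be the probability that one step of the stationary chain goes from $\mathcal A$ to its complement. By~\cite[Theorem 7.4]{LP},
\begin{equation}\label{eq:cond}
\tau\ge\frac{\min\{\pi(\mathcal A),1-\pi(\mathcal A)\}}{4Q(\mathcal A)} .
\end{equation}

Put $w=w_\rho(G)$ and $\ell=\lceil\log n\rceil$. Since $\tau\ge1$, we may assume that $w>\Delta\ell$. Take $S$, $c$ and $\cF$ from Theorem~\ref{th:trap}. The \emph{holes} of $\sigma$ are the vertices of $S$ whose colour is not $1$. We cannot simply require the set of holes to lie in $\cF$, because scattered holes appear quickly and their total cost may exceed $w$. We therefore disregard small groups of holes.

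Let $\sigma$ have law $\pi$. Independently, let $\omega$ contain each edge of $G$ independently with probability $1-\lambda^{-2}\le2p$. A \emph{droplet} is a component of the graph formed by $\omega$ on the holes. It is \emph{large} if it has more than $\ell$ vertices, and \emph{small} otherwise. Let $\cT$ be the event that the union of the large droplets belongs to $\cF$. Giving vertices colour $1$ preserves $\cT$. On $\cT$, every droplet, large or small, belongs to $\cF$.

For nonempty $P\subseteq S$, let $\vartheta(P)$ be $(2p)^{|P|-1}$ times the number of spanning trees of $G[P]$. This bounds the probability that $\omega\cap E(P)$ connects $P$. Put $a(P)=\vartheta(P)\bigl(2b(7b)^{-7}\bigr)^{|P|}$. For $u\in S$ and $k\ge1$, the tree bound gives
\begin{equation}\label{eq:sum}
\sum_{P\ni u,\ |P|\ge k}a(P)\le\frac1{2eb}\sum_{j\ge k}\Bigl(\frac{4eb^2}{(7b)^7}\Bigr)^j\le\frac{e^{-7k}}b .
\end{equation}

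\begin{lemma}\label{le:peierls}
Let $\cP$ be a family of disjoint nonempty subsets of $S$. Let $\cT_\cP$ be the event that $\cT$ holds and every member of $\cP$ is a droplet. Then
\[
\Prob(\cT_\cP)\le\Prob(\cT)\prod_{P\in\cP}a(P)\lambda^{-c(P)} .
\]
\end{lemma}

\begin{proof}
Let $W$ be the union of $\cP$, and let $x$ be the number of edges joining different members of $\cP$. Put $E'=E\setminus E^+(W,S\setminus W)$. Given $\sigma$, divide $S\setminus W$ into the set $J$ of holes and the set $O$ of vertices of colour $1$. Define
\[
t(\sigma)=\lambda^{e(W,O)}\ \Prob_\omega\bigl(\text{the large components of $\omega$ on $J$ have union in $\cF$}\bigr).
\]
This function does not depend on the colours of $W$, and does not decrease when vertices are given colour $1$. For a colouring $\alpha$ of $W$, let
\[
\Sigma(\alpha)=\sum_{\sigma:\ \sigma|_W=\alpha}\lambda^{m(\sigma;E')}\,t(\sigma).
\]

We claim that $\Sigma(\alpha)\le\Sigma(\mathbf1)$, where $\mathbf1$ is the constant colouring. Write $\Sigma(\alpha)$ as the sum of $(\lambda-1)^{|A|}t(\sigma)$ over pairs $(\sigma,A)$ in which $A\subseteq E'$ consists of monochromatic edges. Give colour $1$ to every component of $(V,A)$ which meets $W$. For fixed $\alpha$ this map is injective, and it does not decrease $t$. This proves the claim. By restricting to configurations with $\sigma|_W=\mathbf1$, we also have
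\[
Z(G)\,\Prob(\cT)\ge\lambda^{e(W)}\,\Sigma(\mathbf1).
\]

On $\cT_\cP$ every vertex of $W$ is a hole, so no edge of $E(W,O)$ is monochromatic. The $x+e(W,J)$ edges which join a member of $\cP$ to a hole outside that member must be absent from $\omega$. Each is absent with probability $\lambda^{-2}$, and contributes a factor at most $\lambda$ to the weight of $\sigma$. Hence
\[
\lambda^{m(\sigma;E)}\,\Prob_\omega(\cT_\cP)\le\lambda^{m(\sigma;E')}\,t(\sigma)\,\lambda^{-x-e(W,S\setminus W)}\prod_{P\in\cP}\vartheta(P)\lambda^{m(\sigma;E(P))}.
\]
Sum over $\sigma$ and use the claim. Since $e(W)+x+e(W,S\setminus W)=\sum_Pe_S(P)$, we obtain
\[
\Prob(\cT_\cP)\le\Prob(\cT)\prod_{P\in\cP}\vartheta(P)\,\lambda^{-e_S(P)}Z(G[P]).
\]

Finally, $P$ has at least $|P|/s$ $\rho'$-cells. Evaluating $\psi_\rho$ at $A_{\rho'}(P)$ therefore gives
\[
\rho|P|+\varphi_\rho(P)\ge\rho'|P|+\varphi_{\rho'}(P)+(\rho-\rho')|P|/s .
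\]
By Lemma~\ref{le:forest} and the assumptions on $q$ and $\rho$,
\[
Z(G[P])\le(2b)^{|P|}\lambda^{\rho'|P|+\varphi_{\rho'}(P)}\le\bigl(2b(7b)^{-7}\bigr)^{|P|}\lambda^{\rho|P|+\varphi_\rho(P)} .
\]
The lemma follows from (\ref{eq:cost}) and $c\le c_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For $v\in S$, let $\mathcal X_v$ be the event that $\cT$ holds, $\sigma(v)=1$, and making $v$ a hole would destroy $\cT$. On this event, start from the union of the large droplets. Add, one at a time, the small droplets which $\omega$ joins to $v$, and then add $v$. The first set is in $\cF$ and the last is not, and each step adds at most $\ell$ vertices.

Apply Theorem~\ref{th:trap}(ii) at the step which leaves $\cF$. Since $c$ is subadditive on disjoint sets, we obtain a family $\cP$ of droplets with
\[
\sum_{P\in\cP}c(P)\ge w-\Delta\ell ,
\]
whose small members are all joined to $v$ by $\omega$. When $\sigma(v)=1$, the event $\cT_\cP$ does not depend on the edges of $\omega$ at $v$. These edges join $v$ to $P$ with probability at most $2p\,e(\{v\},P)$, independently for disjoint sets $P$. Summing Lemma~\ref{le:peierls} over all such families and using (\ref{eq:sum}) gives
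\begin{align*}
\frac{\Prob(\mathcal X_v)}{\Prob(\cT)}
&\le\lambda^{\Delta\ell-w}\exp\Bigl(\sum_{|P|>\ell}a(P)+2p\sum_{P\not\ni v}e(\{v\},P)\,a(P)\Bigr)\\
&\le\lambda^{\Delta\ell-w}\exp\bigl(ne^{-7(\ell+1)}+2e^{-7}\bigr)\le1.1\,\lambda^{\Delta\ell-w}.
\end{align*}
Let $\mathcal A_\omega=\{\sigma:(\sigma,\omega)\in\cT\}$. This set is nonempty, and the dynamics can leave it only by creating a hole. Hence
\begin{equation}\label{eq:flow}
\E_\omega Q(\mathcal A_\omega)\le\frac1n\sum_{v\in S}\Prob(\mathcal X_v)\le1.1\,\lambda^{\Delta\ell-w}\ \E_\omega\pi(\mathcal A_\omega).
\end{equation}

It remains to exclude those $\omega$ for which $\mathcal A_\omega$ is too large. Fix $u\in S$. By Lemma~\ref{le:peierls}, Theorem~\ref{th:trap}(i) and (\ref{eq:sum}),
\[
\Prob(\cT\text{ and $u$ is a hole})\le\Prob(\cT)\sum_{P\in\cF,\ P\ni u}a(P)\le e^{-7}\,\Prob(\cT).
\]
Under $\pi$, the vertex $u$ is a hole with probability $1-1/q\ge1/2$. So if $\pi(\mathcal A_\omega)>3/4$, the configurations of $\mathcal A_\omega$ in which $u$ is a hole have measure at least $1/4$. Such $\omega$ therefore contribute at most a fraction $4e^{-7}$ of $\Prob(\cT)=\E_\omega\pi(\mathcal A_\omega)$. By (\ref{eq:flow}), some $\omega$ satisfies both $\pi(\mathcal A_\omega)\le3/4$ and $Q(\mathcal A_\omega)\le2\lambda^{\Delta\ell-w}\pi(\mathcal A_\omega)$. Now apply (\ref{eq:cond}), noting that $1-\pi(\mathcal A_\omega)\ge\pi(\mathcal A_\omega)/3$.
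\end{proof}

We can now prove the theorems stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{th:main1}]
We have $\rho_-\ge(1+\eta)d(G)$. By (\ref{eq:sparse}), $G$ is $(\rho_-,s)$-sparse for some $s\le2/\eta$, and so $L\ge(7b)^{7s/\eta}$. Apply Theorem~\ref{th:upper} with $\rho=\rho_-$, and Theorem~\ref{th:lower} with $\lambda^{\rho'}=q$ and $\rho=\rho_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main2}]
We prove a slightly more general statement. Suppose that for every $\rho>\rho_*$, all sufficiently large graphs in $\cG$ are $(\rho,s)$-sparse. Then (i) and (ii) hold with $\rho_*$ in place of $(1+\eta)d$, for any $L\ge(7\Delta)^{7s}$. By (\ref{eq:sparse}), this includes the theorem. Write $k=\lceil C\log n\rceil$.

(i) Define $\rho$ by $q=L\lambda^\rho$, so that $\rho>\max\{\mu,\rho_*\}$. For some $C$, all large $G\in\cG$ satisfy $\mu_k(G)\le\rho$. Then $w_\rho(G)\le\Delta k$, by Lemma~\ref{le:mu}(i). Theorem~\ref{th:upper}, with its $\eta$ equal to $1$, gives $\tau\le M^{s+4}n^2\lambda^{2\Delta k}$. This is polynomial in $n$.

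(ii) Choose $\rho'>\rho_*$ and $\rho<\mu$ such that $\lambda^{\rho'}\ge q$ and $\lambda^\rho=L\lambda^{\rho'}$. For every $C$, there are arbitrarily large $G\in\cG$ with $\mu_k(G)\ge(\mu+\rho)/2$. By Lemma~\ref{le:mu}(ii), these graphs have $w_\rho(G)\ge(\mu-\rho)C\log n/(2s)$. Since $C$ is arbitrary, Theorem~\ref{th:lower} rules out every polynomial bound on $\tau$.

The final statement of the theorem is Proposition~\ref{pr:examples}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main3}]
(i) The graphs are $\Delta$-edge-connected, so $e(K)\le\Delta(|K|-1)/2$ for every nonempty proper subset $K$ of $V$. Also $e(V)=\Delta n/2$. Thus for each $\rho>\Delta/2$, all large graphs in $\cG$ are $(\rho,1)$-sparse. By Proposition~\ref{pr:examples}(ii), $\mu(\cG)=(\Delta+h)/2$. Apply the statement in the previous proof with $\rho_*=\Delta/2$ and $s=1$.

(ii) Define $\rho>\gamma$ by $q=L\lambda^\rho$. The graphs are $(\rho,1)$-sparse and have density at most $\gamma$. By Proposition~\ref{pr:examples}(iii), $\mu_k(G)\le\rho$ for some $k$ independent of $G$. So $w_\rho(G)$ is bounded, by Lemma~\ref{le:mu}(i), and Theorem~\ref{th:upper} applies with $\eta=1$. For planar graphs, Euler's formula allows $\gamma=3$.
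\end{proof}

\end{document}
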